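# Bottleneck rank incremental learning in deep ReLU networks: from the origin to interpolation in two steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks with small initial weights have been conjectured to learn by a greedy search over the bottleneck rank. We prove this on every finite training set, for deep and wide enough bias-free networks trained by gradient flow with weak noise, weight decay and a safeguard against rebounds of the loss. Almost all layers become approximately rank one and stay so until the loss is close to that of a locally optimal rank-one fit. Training ends at the smallest bottleneck rank that fits the data, which is never more than two. The proof rests on a description of the whole landscape: any path of outputs lifts to a path of weights between prescribed networks, and the squared norm needed is given by a two-term Schatten formula, up to a constant independent of depth. For plain gradient flow the conclusion fails on an open cone of initializations.

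## 1 Introduction

The scale of the initial weights largely decides how a neural network learns. Large weights lead to a kernel method (Jacot et al., 2018). Very small weights lead to a staircase in the loss, where long plateaus are separated by short drops and the network becomes more complex at each drop. To understand this second regime one has to identify the measure of complexity, and show that it grows only when it must.

### 1.1 Saddle-to-saddle dynamics

For linear networks the measure is the rank. Training is described by a greedy algorithm that optimizes at a fixed rank and raises the rank when it is stuck (Saxe et al., 2014; Li et al., 2021; Jacot et al., 2021). For shallow ReLU networks on orthogonal data, groups of neurons are recruited one after another (Boursier et al., 2022; Town et al., 2026).

For deep nonlinear networks, the theory concentrates on the start of training. Kumar and Haupt (2025) follow gradient flow (GF) from the origin to the next saddle, under a smoothness assumption that excludes the ReLU. Rawal and DeWeese (2026) study the first escape for activations that are linear to first order at zero. For the ReLU, Bantzis, Simon and Jacot (2025) show that the fastest direction out of the origin is approximately rank one in its deeper layers.

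### 1.2 Incremental learning of the bottleneck rank

The bottleneck rank (BN-rank) of a function is the smallest dimension through which it factors (Jacot, 2023a). A deep network can represent a function of BN-rank $k$ with squared norm about $kL$, and networks of nearly minimal norm have about $k$ large singular values in most layers (Jacot, 2023b). Bantzis et al. set as the final goal of their program a proof that training tries BN-rank one first, moves to higher ranks gradually, and stops at the smallest sufficient one.

Results about minimizers cannot give this, because training moves continuously and may be held up by barriers. Wang and Jacot (2023) showed how noise removes excess rank in linear networks, and asked for an extension to the BN-rank. Known connectivity results for ReLU networks either treat shallow networks (Freeman and Bruna, 2017; Baturin, 2026) or do not track the norm (Nguyen, 2019; Kuditipudi et al., 2019). We need to track it to within $o(L)$, since $L$ is the price of one unit of rank.

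### 1.3 Contributions

Theorem 3.1 proves BN-rank incremental learning for a noisy GF, from any small initialization to a fit of the data. For nonnegative labels it shows that there is exactly one long plateau per unit of rank, and gives the lengths of these plateaus.

Theorem 3.2 is the geometric fact behind this, and involves neither a loss nor an algorithm. It reduces the landscape of a deep ReLU network to an explicit function of the outputs, with an error independent of depth. In particular, the only deep wells of the regularized loss are those of the conjectured greedy algorithm (Corollary 3.3).

We do not prove the conjecture for plain GF. Section 4 shows that in that form it fails with positive probability. Whether it holds for typical initializations remains open.

## 2 Bottleneck rank on a training set

Let $X$ be the matrix of inputs $x_1,\dots,x_N$, with $N\ge2$. A network of depth $L$ has weights $\theta=(W_1,\dots,W_L)\in\mathbb R^P$ and computes
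$$Z_0^\sigma=X,\qquad Z_\ell=W_\ell Z^\sigma_{\ell-1},\qquad Z^\sigma_\ell=\sigma(Z_\ell),\qquad Y_\theta=Z_L,$$
where $\sigma$ is the ReLU. All hidden layers have width $n\ge(N+3)^2$. Unmarked norms are Euclidean or Frobenius, and $s_i$ is the $i$-th largest singular value.

The labels are $Y^*=(y_1,\dots,y_N)\neq0$. The cost is $\mathcal C(Y)=\|Y-Y^*\|^2$ and the loss is $\mathcal L(\theta)=\mathcal C(Y_\theta)$. We assume that no input is zero or a positive multiple of another. By homogeneity, such inputs can be dropped or merged, which changes the loss by a constant.

We use the bias-free form of the BN-rank: $\operatorname{Rank}_{BN}(Y)$ is the least $k$ such that $Y$ is the output of some bias-free ReLU network having a hidden layer of $k$ neurons. The outputs of BN-rank at most one form the closed cone
$$\mathcal R_1=\{uv^T:\ v\ge0\text{ entrywise}\},$$
and every $Y$ has BN-rank at most two (Appendix A.3). This is the analogue of the observation of Jacot (2023a) that, with biases, finite data can be fitted through one dimension.

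A *locally optimal rank-one fit* is a local minimizer of $\mathcal C$ on $\mathcal R_1$. We write $c_0=\mathcal C(0)$ and $c_1=\min_{\mathcal R_1}\mathcal C$. For any matrix $H$ with $N$ columns, let
$$\tau(H)=\operatorname{dist}(H,\mathcal R_1),\qquad R_L(H)=L\big(\|H\|^{2/L}+\tau(H)^{2/L}\big).$$
For fixed $Y$ we have $R_L(Y)=L\operatorname{Rank}_{BN}(Y)+O(1)$.

**Definition 2.1.** Let $\mathcal O_k$ be the set of matrices with $k$ singular values equal to one and all others zero. A network has a *$(k,\Delta)$-bottleneck* if
$$\sum_{\ell=2}^{L-1}\operatorname{dist}(W_\ell,\mathcal O_k)^2\le\Delta.$$

In that case all but $2+\Delta/\epsilon^2$ layers are within $\epsilon$ of $\mathcal O_k$.

### 2.1 Noisy gradient flow with checkpoints

Fix an accuracy $0<\eta<\max_i\|y_i\|^2$, and require also $\eta<c_1$ if $c_1>0$. The *checkpoints* are the loss levels $a_j=c_0-j\eta$ for $0\le j\le J$, where $J$ is the last index with $a_J>0$.

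Training has stages $j=0,\dots,J-1$. Stage $j$ starts at time $T_j$, with $T_0=0$, and follows the Langevin dynamics
$$d\theta=-\nabla U_j(\theta)\,dt+\sqrt{2/\beta}\,dB_t,\qquad U_j=\mathcal L+\lambda\|\theta\|^2+L^2(\mathcal L-a_j)_+ .$$
It ends at the first time $T_{j+1}$ at which $\mathcal L\le a_{j+1}$. The drift is defined almost everywhere and is locally bounded, so the equation is well posed up to its exit from any bounded set (Veretennikov, 1981).

The last term of $U_j$ is the safeguard. It acts only when the loss is above the latest checkpoint. Without it, weight decay would undo the progress made whenever $\lambda L$ is large.

## 3 Incremental learning of the bottleneck rank

Our main result describes the entire run.

**Theorem 3.1.** Let $k^*=\operatorname{Rank}_{BN}(Y^*)$. There is a constant $C=C(X,Y^*,\eta)$ such that, for all $\lambda\in(0,1]$, all $L\ge C/\lambda$ and every initialization with $\|\theta(0)\|\le1$, the following hold with probability tending to one as $\beta\to\infty$.

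1. **Training stops at the smallest rank.** We have $T_J<\infty$, and $\|\theta(t)\|^2\le k^*L+C/\lambda$ for all $t\le T_J$. The final network has loss at most $\eta$ and a $(k^*,C/\lambda)$-bottleneck.

2. **Rank one is exhausted first.** There is an index $j^*\ge1$ such that $\theta(t)$ has a $(1,C/\lambda)$-bottleneck for all $t\in[T_1,T_{j^*}]$, and $\mathcal L(\theta(T_{j^*}))$ is within $\eta$ of the cost of a locally optimal rank-one fit.

3. **Each unit of rank takes one long plateau.** Suppose that all inner products between labels are nonnegative and that $c_1$ is not a checkpoint. Then $j^*=\max\{j\le J:a_j>c_1\}$. If $j^*<J$, the network has a $(2,C/\lambda)$-bottleneck on $[T_{j^*+1},T_J]$. Stage $0$, and stage $j^*$ if $j^*<J$, last between $e^{\beta(\lambda L-C)}$ and $e^{\beta(\lambda L+C)}$. Every other stage lasts at most $e^{\beta C}$.

For fixed $\lambda$, the number of exceptional layers does not grow with depth or width. Part 3 covers one-hot labels, and gives two long plateaus however many classes there are. Greedy low-rank learning in a linear network needs as many steps as the rank of its final solution.

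### 3.1 Paths of outputs lift to paths of weights

In a linear network, representing a matrix $A$ costs $L\sum_i s_i(A)^{2/L}$ (Dai et al., 2021). A ReLU network pays for two terms only, and the same formula governs the cost of moving between networks.

**Theorem 3.2 (path lifting).** For each $K\ge1$ there is $C=C(X,K)$ such that the following hold for all $L\ge7$.

(a) If $\|\theta\|^2\le KL$, then $\|\theta\|^2\ge R_L(Y_\theta)-C$. Conversely, if $R_L(Y)\le KL$, then $Y=Y_\theta$ for some $\theta$ with $\|\theta\|^2\le R_L(Y)+C$.

(b) Let $\|\theta_0\|^2,\|\theta_1\|^2\le KL$, and let $Y(s)$ be a continuous path from $Y_{\theta_0}$ to $Y_{\theta_1}$ with $R_L(Y(s))\le KL$. There is a continuous path from $\theta_0$ to $\theta_1$ whose outputs follow $Y(s)$, with pauses, and along which
$$\|\theta\|^2\le\max\Big\{\|\theta_0\|^2,\ \|\theta_1\|^2,\ \max_sR_L(Y(s))\Big\}+C.$$

The endpoints are arbitrary. They may have high rank and be strongly nonlinear in every layer. Thus, for any cost and within this range of norms, the barriers of $\mathcal L+\lambda\|\theta\|^2$ agree with those of $\mathcal C+\lambda R_L$ up to $O(\lambda)$.

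**Corollary 3.3.** Let $\lambda\in(0,1]$, $L\ge7$, $\|\theta\|^2\le KL$ and $\mathcal L(\theta)\le K$. There is a path from $\theta$ along which $\mathcal L+\lambda\|\cdot\|^2$ exceeds its initial value by at most $C\lambda\log(2/\lambda)$, where $C=C(X,Y^*,K)$. It ends at a network whose output $Y^\circ$ is $0$, a locally optimal rank-one fit, or $Y^*$, and whose squared norm is at most $L\operatorname{Rank}_{BN}(Y^\circ)+C$.

With $\lambda=\gamma/L$, a unit of rank costs $\gamma$, while every rank-overestimating minimum in this range can be left across a barrier of height $O(\log L/L)$.

### 3.2 Sketch of proof

The lower bound in Theorem 3.2 comes from looking at two inputs at a time. On two inputs, a ReLU layer can do nothing that a linear layer cannot do as cheaply.

**Proposition 3.4.** Let $Z\ge0$ have two columns. For every $W$ there is $\tilde W$ of rank at most two with
$$\tilde WZ=\sigma(WZ),\qquad \|\tilde W\|^2+\|W-\tilde W\|^2\le\|W\|^2.$$

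This also turns norm bounds into bottlenecks, by the argument that Jacot (2023b) applies to Jacobians.

**Proposition 3.5.** Suppose $\|\theta\|^2\le kL+\Delta$ with $\Delta\ge0$, where either $k=1$ and $\|Y_\theta\|\ge c>0$, or $k=2$ and $\tau(Y_\theta)\ge c>0$. Then $\theta$ has a $(k,2\Delta+C)$-bottleneck, with $C=C(X,c)$.

The matching upper bound uses a *standard network*, made of a short encoder, a long diagonal trunk of width two, and a short decoder.

The main step is to deform an arbitrary network into a standard one. Building one beside the other would cost order $L$. We instead rewrite the network from the input upwards, so that at step $m$ its first $m$ layers are a standard network for $Z_m$. The lower bound guarantees that this prefix costs at most a constant more than the one it replaces.

There is a topological obstacle. In a layer of width two the data are ordered by slope, and they cannot cross without becoming indistinguishable. We change the order by inserting a two-layer converter and sliding it along the trunk, again at bounded cost.

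Finally, weak noise crosses the lowest available barrier. While rank one can still reach the next checkpoint, that barrier is independent of depth, whereas a second rank costs about $\lambda L$. This gives Theorem 3.1.

## 4 Plain gradient flow does not always stop at the smallest rank

Theorem 3.1 holds for every small initialization. No such statement is possible for plain GF, as the following example shows. It embeds the decoupled dynamics of Saxe et al. (2014) in a ReLU network; see Timor et al. (2023) for a related shallow result.

**Example 1.** Let $X=Y^*=I_N$ with $N\ge3$, so that $k^*=2$. At every depth there is a nonempty open cone of directions $\theta_0$ such that GF on $\mathcal L$ from $\alpha\theta_0$ converges to zero loss, and the limit has an $(N,o(1))$-bottleneck as $\alpha\to0$.

**Proof.** For $\ell<L$, require the entries $w_{\ell,i}=(W_\ell)_{ii}$, $i\le N$, to be positive, and all other entries in the first $N$ columns to be negative. Require the $i$-th column $u_i$ of $W_L$ to satisfy $\|u_i\|<\min_\ell w_{\ell,i}$.

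On input $e_i$ only neuron $i$ of each layer is active, and the output is $u_i\prod_\ell w_{\ell,i}$. All other weights have zero gradient. Each $w_{\ell,i}^2-\|u_i\|^2$ is conserved and positive, so the $w_{\ell,i}$ stay bounded away from zero and the activation pattern persists.

The gradients in the $u_i$ then give $\|\nabla\mathcal L\|^2\ge c\mathcal L$, so the loss decays exponentially. The weights are bounded because the outputs are, and hence they converge. In the limit $\|u_i\|\prod_\ell w_{\ell,i}=1$ and $w_{\ell,i}^2=\|u_i\|^2+O(\alpha^2)$. Thus $w_{\ell,i}\to1$ as $\alpha\to0$, while the other hidden weights are $O(\alpha)$. ∎

## 5 Discussion

**(1) The staircase ends at rank two.** The first rank carries one nonnegative feature. The second carries an angle, which can identify every training point, and the decoder does the rest. This agrees with the MNIST experiment of Bantzis et al., which shows two plateaus and the appearance of a second dominant singular value despite ten classes. That experiment lies outside our assumptions. Our constants grow with the dataset, and higher ranks should matter at moderate depths.

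**(2) Typical initializations.** In Theorem 3.1 the plateaus are crossed by noise, in times exponential in $\beta$. Plain GF crosses them by following a very small gradient. The cone in Example 1 has small Gaussian measure, so wide networks may still behave greedily with high probability.

**(3) Removing the safeguard.** When $\lambda L$ is small, the safeguard is not needed to retain progress, and Corollary 3.3 still lists the wells. But a drop in the loss could then pay for a unit of rank, and we have not ruled out that the rank-one well is skipped.

## Appendix A. Proofs of Theorems

Outside Section A.6, constants $C,c>0$ never depend on $L$, $n$ or $\lambda$. We often use the inequalities
$$r+\log x\le rx^{1/r}\le r+x\qquad(r\ge1,\ x>0).\tag{1}$$

### A.1 Two inputs at a time

**Proof of Proposition 3.4.** Let $z,z'$ be the columns of $Z$. For each row $w$ of $W$ we find $\tilde w\in\operatorname{span}(z,z')$ that has the required values on $z,z'$ and satisfies $\langle\tilde w,w-\tilde w\rangle\ge0$. Summing over rows then gives the claim.

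If $w\cdot z$ and $w\cdot z'$ are both nonnegative, take the orthogonal projection of $w$ onto the span. If both are nonpositive, take $0$.

Otherwise, say $w\cdot z>0>w\cdot z'$. The nonnegative vectors $z,z'$ are then linearly independent. Their dual basis $e,e'$ in the span satisfies $e\cdot e'\le0$, because $z\cdot z'\ge0$. Take $\tilde w=(w\cdot z)e$. Then
$$\langle\tilde w,w-\tilde w\rangle=(w\cdot z)(w\cdot z')(e\cdot e')\ge0.\qquad∎$$

**Lemma A.1.** Every $Z\ge0$ with $N$ columns has a two-column submatrix $Z'$ with $\|Z\|\le\sqrt N s_1(Z')$ and $\tau(Z)\le\sqrt{2N}s_2(Z')$.

**Proof.** Assume $Z\ne0$. Take a longest column $z$, and another column at the largest distance $d$ from the line through $z$. The first bound follows from $s_1(Z')\ge\|z\|$. All columns project to nonnegative multiples of $z$, so $\tau(Z)\le\sqrt Nd$. Finally, $\|z\|d=s_1(Z')s_2(Z')\le\sqrt2\|z\|s_2(Z')$. ∎

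**Lemma A.2.** If $m\ge3$ and $S=\sum_{\ell\le m}\|W_\ell\|^2\le Km$, then $R_m(Z_m)\le S+C(X,K)$.

**Proof.** We may assume that none of these layers is zero. Rescale them to a common norm $\rho$ without changing $Z_m$. Then $m\rho^2\le S$.

Apply Lemma A.1 to $Z^\sigma_{m-1}$. By Proposition 3.4, on the two selected inputs the layers $2,\dots,m-1$ act as a product $M$ of $m-2$ matrices of norm at most $\rho$. Put $\gamma_i=s_i(M)^{2/(m-2)}$. The formula for linear networks quoted in Section 3.1 gives $\gamma_1+\gamma_2\le\rho^2$.

With $\kappa=\sqrt{2N}K\|X\|$, accounting for the first and last layers gives
$$\|Z_m\|\le\kappa s_1(M),\qquad\tau(Z_m)\le\kappa s_2(M).$$
By the weighted AM–GM inequality, $m(\kappa s_i(M))^{2/m}\le2\kappa+(m-2)\gamma_i$. Sum over $i=1,2$. ∎

**Proof of Proposition 3.5.** We use $(s-1)^2\le s^2-1-2\log s$. For $k=1$ it gives
$$\operatorname{dist}(W_\ell,\mathcal O_1)^2\le\|W_\ell\|^2-1-2\log s_1(W_\ell).$$
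Sum over all layers and use $c\le\|X\|\prod_\ell s_1(W_\ell)$.

For $k=2$, apply Lemma A.1 to $Z^\sigma_{L-1}$, and let $\tilde W_\ell$ be given by Proposition 3.4 on the selected inputs. The product $s_1s_2$ is submultiplicative, so
$$\prod_{\ell=2}^{L-1}s_1(\tilde W_\ell)s_2(\tilde W_\ell)\ge\frac{c^2}{2N\|X\|^2\|W_1\|^2\|W_L\|^2}.$$
Consequently
$$\sum_{\ell=2}^{L-1}\Big(\operatorname{dist}(\tilde W_\ell,\mathcal O_2)^2+\|W_\ell-\tilde W_\ell\|^2\Big)\le\Delta+C+\sum_{\ell\in\{1,L\}}\big(4\log\|W_\ell\|-\|W_\ell\|^2\big).$$
The last sum is bounded above, and the triangle inequality finishes the proof. ∎

### A.2 Elementary moves

A hidden neuron is *unused* if its incoming and outgoing weights vanish. A network is *thin* if it uses at most $n/2$ neurons in each hidden layer. Note that $n/2\ge\max\{N(N+1)/2,\ 3N+2\}$.

The first move is a continuous form of the width bound of Jacot et al. (2022).

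**Lemma A.3.** Every $\theta$ is joined to a thin network with layers of equal norm, by a path with constant outputs and norm at most $\|\theta\|$.

**Proof.** Treat $\ell=1,\dots,L-1$ in turn. Let $w_i$ and $z_i$ be the rows of $W_\ell$ and $Z_\ell^\sigma$, and put $\Gamma=\sum_iz_iz_i^T$. Move $W_{\ell+1}$ linearly to its orthogonal projection $Z_{\ell+1}\Gamma^+(Z^\sigma_\ell)^T$.

Let $\mu\ge0$ satisfy $\sum_i\mu_iz_iz_i^T=\Gamma$. Multiplying the incoming and outgoing weights of neuron $i$ by $\sqrt{\mu_i}$ changes neither $Z_{\ell+1}$ nor $\|W_{\ell+1}\|$. It turns $\|W_\ell\|^2$ into $\sum_i\mu_i\|w_i\|^2$.

Minimizing this sum is a linear program with $N(N+1)/2$ equality constraints. It has an optimal solution with at most that many nonzero entries. Move $\mu$ linearly from the all-ones vector to this solution. Later steps leave the unused neurons of this layer unused.

Finally, move the logarithms of the layer norms linearly to their mean. By convexity the norm does not increase. If some layer is zero, shrink all weights to zero instead. ∎

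The second move is the usual side-by-side construction (Nguyen, 2019; Kuditipudi et al., 2019). We only ever apply it to at most seven layers.

**Lemma A.4 (replacement).** Suppose two thin networks agree outside a block of at least two consecutive layers, and have the same preactivations at the end of the block. They are joined by a path with constant outputs. Its squared norm is at most that of the first network plus that of the second network's block.

**Proof.** Grow all but the last layer of the new block in unused neurons. Interpolate linearly between the two last layers, and then shrink the old block to zero.

It remains to relabel neurons. To move a neuron to an unused position, multiply its incoming and outgoing weights by $\cos\phi$ and place a copy scaled by $\sin\phi$ at the new position, for $\phi\in[0,\pi/2]$. This preserves the norm and the outputs. ∎

### A.3 Standard networks

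**Encoder.** Let the rows of $E_1$ be an orthonormal basis of the span of the inputs, together with its negatives. The vectors $\xi_i=\sigma(E_1x_i)$ are nonzero and pairwise non-collinear. For generic positive vectors $e,e'$, the ratios $e\cdot\xi_i/e'\cdot\xi_i$ are therefore distinct.

Sort these ratios as $r_1<\dots<r_N$ and put $r_0=0$. Let $E_2$ have rows $e-r_{i-1}e'$. Then $\Xi=\sigma(E_2\sigma(E_1X))$ is triangular with positive diagonal, up to the order of its columns. So for any $A$, the three layers $(E_1,E_2,A\Xi^{-1})$ output $A$, with squared norm at most $C(1+\|A\|^2)$.

**Converter.** Put $\delta=1/(8N)$. A $2\times N$ matrix $A$ with positive entries is *separated* if its slopes $t_i=A_{1i}/A_{2i}$ satisfy $|\log t_i-\log t_{i'}|\ge\delta$ for $i\ne i'$. Write $\min A_i$ for the smaller entry of column $i$.

**Lemma A.5.** Let $A$ be separated, and let $T$ have columns $T_i=MA_i+(\min A_i)g_i$ with $\|M\|,\|g_i\|\le\kappa$. There is a two-layer block mapping $A$ to $T$, with $3N+2$ hidden neurons and norm at most $C(N,\kappa)$. It depends continuously on $A$, $M$ and the $g_i$.

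**Proof.** With $\epsilon=\delta/2$, let
$$\phi_i(z)=\frac{\sigma(z_1-(1-\epsilon)t_iz_2)-2\sigma(z_1-t_iz_2)+\sigma(z_1-(1+\epsilon)t_iz_2)}{\epsilon\max\{t_i,1\}}.$$
Moving the factor $1/\max\{t_i,1\}$ inside $\sigma$ shows that $\phi_i$ has bounded weights. It equals $\min A_i$ at $A_i$ and vanishes at the other columns. Use the map $z\mapsto M\sigma(z)+\sum_ig_i\phi_i(z)$. ∎

The encoder and the converter show that every output has BN-rank at most two, and that every element of $\mathcal R_1$ has BN-rank at most one. Conversely, a layer with one neuron forces the output into $\mathcal R_1$, by homogeneity.

**Codes.** For a matrix $H$ with $N$ columns, put
$$v_i=\|H_i\|,\qquad q=\max\{\tau(H),L^{-L}\},\qquad p=\|H\|+q.$$
For $b\in[1,2]^N$, define
$$t_i=b_i\Big(1+\frac{v_i}q\Big),\qquad A_i=\frac{v_i+q}{1+t_i}\binom{t_i}1.$$
We call $A$ a *code* of $H$ if it is separated. Codes exist, even with separation $2\delta$: choose the $\log b_i$ one at a time, noting that the earlier choices exclude a length of less than $4N\delta<\log2$.

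The entries of $A_i$ sum to $v_i+q\le p$. The second entry is the smaller one and lies in $[q/3,q]$.

We say that $T$ is *$\kappa$-readable* from $H$ if $T_i=uv_i+qg_i$ with $\|u\|,\|g_i\|\le\kappa$. In that case
$$T_i=u\,(1,1)A_i+q(g_i-u),$$
so Lemma A.5 gives a block of bounded norm from any code of $H$ to $T$. We call it a *decoder*. We take $u$ and the $g_i$ to vanish on the zero rows of $T$, which keeps the networks below thin.

Let $F$ be positively homogeneous and $\kappa$-Lipschitz, applied to each column. Then
$$\|F(H)\|\le\kappa\|H\|,\qquad\tau(F(H))\le\kappa\tau(H),\qquad F(H)\text{ is }2\kappa\text{-readable from }H.\tag2$$
The second bound holds because $F$ preserves $\mathcal R_1$. For the third, let $u_0\bar v^T$ be a nearest point of $\mathcal R_1$ to $H$, with $\|u_0\|=1$. Then $|v_i-\bar v_i|\le q$, so $\|H_i-u_0v_i\|\le2q$. Take $u=F(u_0)$.

**Standard networks.** For a trunk length $r\ge2$, put
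$$D=\operatorname{diag}(p^{1/r},q^{1/r}),\qquad A^{(x)}=D^{x-r}A\quad(0\le x\le r).$$
Each $A^{(x)}$ is separated. The matrix $A^{(0)}$ has entries in $(0,1]$ and does not depend on $r$.

A *standard network for $(H,T)$* consists of the encoder for $A^{(0)}$, then $r$ layers equal to $D$, then a decoder from $A$ to $T$. Its depth is $r+5$. Its squared norm is at most $\Phi_r(H)+C(X,\kappa)$, where
$$\Phi_r(H)=r\big(p^{2/r}+q^{2/r}\big).$$

**Lemma A.6.** Let $7\le m\le L$, $r\in\{m-5,m-4\}$, $\kappa\ge1$ and $R_m(H)\le\kappa m$. For $F$ as in (2),
$$\Phi_r(F(H))\le R_m(H)+C(\kappa).$$
In particular, the corresponding $D$ has bounded norm.

**Proof.** The numbers $p$ and $q$ of $F(H)$ are at most $\max\{2\kappa x,2L^{-L}\}$, with $x=\|H\|$ and $x=\tau(H)$ respectively. We have $r(2L^{-L})^{2/r}\le2$. With $y=x^{2/m}\le\kappa$, inequality (1) gives
$$r(2\kappa x)^{2/r}=y\,r\,(4\kappa^2y^{m-r})^{1/r}\le my+4\kappa^8.\qquad∎$$

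### A.4 Changing the code

In this section targets are $\kappa$-readable, $\|D\|\le\kappa$, and $C=C(X,\kappa)$.

**Lemma A.7.** Any two standard networks for $(H,T)$ with trunk length $r$ are joined by a path with constant outputs and squared norm at most $\Phi_r(H)+C$.

**Proof.** Let $A$ and $B$ be the two codes. Their slopes differ by a factor of at most two, and hence so do their corresponding entries. For real $x\in[0,r]$, put
$$\mu_i(x)=\frac{\|A_i^{(x)}\|_1}{\|B_i^{(x)}\|_1}\in[1/2,2].$$
Note that $\mu_i(r)=1$.

The vectors $A_i^{(x)}$ and $\mu_i(x)B_i^{(x)}$ have the same sum, and their entries differ by a factor of at most four. Looking at the coordinate where the second vector is smallest, we get
$$A_i^{(x)}=\mu_i(x)B_i^{(x)}+d_i\binom1{-1},\qquad|d_i|\le3\min\big(\mu_i(x)B_i^{(x)}\big).$$
Let $0\le\ell\le r-2$ be an integer and let $x\in[\ell,\ell+2]$. Multiplying by $D^{\ell+2-x}$ gives
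$$A_i^{(\ell+2)}=D^2\mu_i(x)B_i^{(\ell)}+d_iD^{\ell+2-x}\binom1{-1}.$$
Here $|d_i|\le C\min(\mu_i(x)B_i^{(\ell)})$, because $D^{x-\ell}$ is bounded. Lemma A.5 therefore gives a bounded converter from $B^{(\ell)}\operatorname{diag}\mu(x)$ to $A^{(\ell+2)}$, continuous in $x$.

Let $\mathcal H(\ell,x)$ be the network made of the following parts, in order:

- the encoder for $B^{(0)}\operatorname{diag}\mu(x)$;
- $\ell$ layers $D$;
- this converter;
- $r-\ell-2$ layers $D$;
- the first network's decoder, from $A$ to $T$.

It has depth $r+5$, output $T$, and squared norm at most $\Phi_r(H)+C$.

Replacing the first five layers (Lemma A.4) takes the first network to $\mathcal H(0,0)$. For $\ell<r-2$, pass from $\mathcal H(\ell,\ell)$ to $\mathcal H(\ell,\ell+1)$ by varying $x$, and then to $\mathcal H(\ell+1,\ell+1)$ by replacing three layers. At $\ell=r-2$, increase $x$ to $r$. Since $\mu_i(r)=1$, replacing the last four layers gives the second network. Each replacement adds a bounded amount to the squared norm, and only while it lasts. ∎

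**Lemma A.8.** Let $(H(s),T(s))$, $s\in[0,1]$, be a continuous path. Any standard networks with trunk length $r$ for its two endpoints are joined by a path whose outputs follow $T(s)$, with pauses, and whose squared norm is at most $\max_s\Phi_r(H(s))+C$.

**Proof.** The quantities $v,p,q$ are continuous in $s$, and $q>0$. At each $s_0$, choose a vector $b$ giving separation $2\delta$, and a vector $u$ witnessing readability. For $s$ near $s_0$, the same $b$ still gives a code, and $g_i=(T_i-uv_i)/q$ has norm at most $\kappa+1$. This gives standard networks that are continuous in $s$ near $s_0$.

By compactness, finitely many such pieces cover $[0,1]$. Join them to each other and to the two given networks by Lemma A.7. ∎

### A.5 Path lifting

**Proof of Theorem 3.2.** The first half of (a) is Lemma A.2. For the second half, take a standard network for $(Y,Y)$ and apply Lemma A.6.

For (b), we first join any $\theta$ with $\|\theta\|^2\le KL$ to a standard network for $(Y_\theta,Y_\theta)$, with constant outputs and squared norm at most $\|\theta\|^2+C$. By Lemma A.3 we may assume that $\theta$ is thin and that its layers have a common norm $\rho\le\sqrt K$.

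For $7\le m\le L$, let $\theta^{(m)}$ be a standard network of depth $m$ for $(Z_m,Z_m)$, followed by $W_{m+1},\dots,W_L$. Lemma A.2 gives
$$R_m(Z_m)\le m\rho^2+C.\tag3$$
Lemma A.6 then gives $\|\theta^{(m)}\|^2\le L\rho^2+C$. Replacing seven layers takes $\theta$ to $\theta^{(7)}$.

We pass from $\theta^{(m)}$ to $\theta^{(m+1)}$ in three steps.

1. By (2), $Z_{m+1}$ is readable from $Z_m$. Replace the decoder and $W_{m+1}$ by a $2\times2$ identity layer followed by a decoder to $Z_{m+1}$.

2. Regard the identity layer as part of the trunk. In each of the two coordinates, move the logarithms of the trunk weights linearly to their mean. This preserves their product and does not increase the norm. The first $m+1$ layers are now a standard network for $(Z_m,Z_{m+1})$.

3. Apply Lemma A.8 with $T(s)=Z_{m+1}$ and
$$H(s)=\begin{pmatrix}(1-s)Z_m\\ sZ_{m+1}\end{pmatrix}.$$
The codes of $H(0)$ are those of $Z_m$, and the codes of $H(1)$ are those of $Z_{m+1}$. The map $(z,z')\mapsto W_{m+1}\sigma(z)+z'$ sends $H(s)$ to $Z_{m+1}$, which gives readability. Also, $H(s)$ is the image of $Z_m$ under a positively homogeneous $(1+\rho)$-Lipschitz map. Lemma A.6 and (3) thus give $\Phi_{m-4}(H(s))\le m\rho^2+C$.

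Throughout these steps the squared norm is at most $L\rho^2+C$. The bound comes directly from (3) for each $m$, so no error accumulates.

Do this for $\theta_0$ and for $\theta_1$. Then join the two standard networks by Lemma A.8 with $H(s)=T(s)=Y(s)$, and bound the norm by Lemma A.6. ∎

We will lift three kinds of output paths. In the next lemma $C$ depends on $Y^*$ and on an upper bound for the costs involved.

**Lemma A.9.**

(i) On the segment from $Y$ to $Y^*$, the cost does not increase and $R_L\le2L+C$.

(ii) On the segment from $Y$ to a nearest point $Y'\in\mathcal R_1$, the cost is at most $\mathcal C(Y)+C\tau(Y)$ and $R_L\le R_L(Y)$.

(iii) On each path component of $\mathcal R_1\cap\{\mathcal C<a\}$ we have $R_L\le L+C$, and $\mathcal C$ attains its minimum there at a locally optimal rank-one fit.

**Proof.** Bounded cost implies bounded outputs, so (1) gives the bounds on $R_L$ in (i) and (iii). In (ii), $Y'\perp Y-Y'$ because $\mathcal R_1$ is a cone. Hence neither the norm nor $\tau$ exceeds its initial value.

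The set $\mathcal R_1$ is semialgebraic, hence locally path connected. So each component in (iii) is both open and closed in $\mathcal R_1\cap\{\mathcal C<a\}$. A minimizer over its compact closure has cost below $a$. It therefore lies in the component and is a local minimizer on $\mathcal R_1$. ∎

**Proof of Corollary 3.3.** Put $Y=Y_\theta$. There are three cases, in which the norm bounds follow from Theorem 3.2(a) and (1).

- If $\tau(Y)\ge\lambda$, then $\|\theta\|^2\ge2L-C\log(2/\lambda)$. Use path (i).
- If $\tau(Y)<\lambda\le\|Y\|$, then $\|\theta\|^2\ge L-C\log(2/\lambda)$. Use path (ii), and then (iii) with $a=\mathcal C(Y')+\lambda$.
- If $\|Y\|<\lambda$, shrink $Y$ to zero.

In each case the cost rises by at most $C\lambda$, and $R_L\le\|\theta\|^2+C\log(2/\lambda)$ on the path. Choose the final network by Theorem 3.2(a) and lift by Theorem 3.2(b). ∎

### A.6 Weak noise crosses the lowest barrier

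Estimates of the following kind are classical for smooth potentials (Bovier and den Hollander, 2015). We give a proof by the same potential-theoretic method, since ours are only Lipschitz.

**Lemma A.10.** Let $U$ be locally Lipschitz on $\mathbb R^P$ with bounded sublevel sets, and let $\mathcal B$ be closed. Suppose that $U\ge u$ outside $\mathcal B$ and $U\ge u'$ on $\mathcal B$. Let $S$ be the set of points outside $\mathcal B$ that are joined to its interior by a path on which $U\le h$.

Start the Langevin dynamics for $U$ at $x\in S$, and let $T$ be the hitting time of $\mathcal B$. With probability tending to one as $\beta\to\infty$, uniformly in $x$:

(a) $T\le e^{\beta(h-u+1)}$, and $U\le h+1$ up to time $T$;

(b) if $U(x)\le u'-1$, then $T\ge e^{\beta(u'-U(x)-1)}$.

**Proof.** We may assume $S\neq\emptyset$, so that $u,u'\le h$. Replace $U$ by $\min\{U,h+2\}+\operatorname{dist}(\cdot,\{U\le h+2\})$. This preserves the hypotheses and does not affect the process before $U$ reaches $h+2$. Now $U$ is globally Lipschitz, and the process is reversible for the finite measure $\pi(dy)=e^{-\beta U(y)}dy$.

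*Discretization.* Consider the chain $\xi_i=\theta(i/\beta)$, with transition operator $\mathsf P$ and density $\mathsf p$. The rescaled process $\beta\theta(t/\beta)$ has generator equal to the Laplacian plus a drift bounded uniformly in $\beta$. Its transition density at time one has two-sided Gaussian bounds (Aronson, 1967), which read
$$c\beta^Pe^{-C\beta^2\|y-y'\|^2}\le\mathsf p(y,y')\le C\beta^Pe^{-c\beta^2\|y-y'\|^2}.\tag4$$

Fix a small $\epsilon>0$. A displacement larger than $\epsilon$ during one step has probability at most $Ce^{-c\epsilon^2\beta^2}$. With high probability, none occurs in $e^{O(\beta)}$ steps. Write $f\lesssim g$ if $f\le e^{C\epsilon\beta}g$ for large $\beta$, uniformly in $x$, with $C$ independent of $\epsilon$. For each $a$ we have $\pi(U\ge a)\lesssim e^{-\beta a}$.

*Visits to a small ball.* Let $O$ be a ball of radius $1/\beta$ within distance $2\epsilon$ of $x$. There is a chain of $O(\beta)$ such balls, starting with $O$ and ending inside $\mathcal B$, on which $U\le h+C\epsilon$ and whose consecutive centers are at most $1/\beta$ apart. This is uniform in $x$: take a finite $\epsilon$-net of $S$, and approximate a path from each net point by a polygon.

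Let $\mathsf P_0=1_{\mathcal B^c}\mathsf P1_{\mathcal B^c}$. For $0<z<1$, put
$$\phi=\sum_{i\ge0}z^i\mathsf P_0^i1_{O\setminus\mathcal B}.$$
This function is bounded, nonnegative and zero on $\mathcal B$. Its energy satisfies
$$\frac12\iint(\phi(y)-\phi(y'))^2\,\mathsf p(y,y')\,dy'\,\pi(dy)=\langle\phi,(I-\mathsf P_0)\phi\rangle_\pi\le\int_O\phi\,d\pi.$$

Let $\bar\phi$ be the Lebesgue average of $\phi$ on $O$. By (4) and Jensen's inequality, the squared difference of the averages on two consecutive balls is $\lesssim e^{\beta h}$ times the energy. The last average is zero. Hence $\bar\phi^2\lesssim e^{\beta(h-U(x))}\bar\phi$.

Let $M=\sup\phi$. Outside $O$ we have $\phi\le zM$. On $O$, the lower bound in (4) gives $\phi\le1+c\bar\phi+(1-c)M$. Therefore
$$M\le\bar\phi+1/c\lesssim e^{\beta(h-U(x))},$$
uniformly in $z$.

*Proof of (a).* Let $N_V$ count the visits of the chain to a set $V$ before it enters $\mathcal B$. Letting $z\to1$ and using the symmetry of $\mathsf P_0$, we obtain
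$$\int_O\mathbb E_y[N_V]\,\pi(dy)\lesssim e^{\beta(h-U(x))}\pi(V),\qquad\text{so}\qquad\int_O\mathbb E_y[N_V]\,dy\lesssim e^{\beta h}\pi(V).$$
The point $\xi_1$ has density at most $C\beta^P$. With high probability it lies within $\epsilon$ of $x$, in a region covered by $O(\beta^P)$ balls $O$. On this event, the expected number of visits to $V$ from step one until the entry into $\mathcal B$ is $\lesssim e^{\beta h}\pi(V)$.

Apply Markov's inequality with $V=\mathcal B^c$ and with $V=\{U\ge h+\frac12\}$. For small $\epsilon$, this and the displacement bound give (a).

*Proof of (b).* By (4) and the Lipschitz bound, the density of $\xi_1$ is at most $C\beta^Pe^{\beta(U(x)-U(y))}$. Since $\pi$ is invariant, the same bound holds for every $\xi_i$ with $i\ge1$. Thus
$$\mathbb P\big(U(\xi_i)\ge u'-\tfrac12\big)\lesssim e^{\beta(U(x)-u'+1/2)}.$$
A union bound over $\lceil\beta e^{\beta(u'-U(x)-1)}\rceil$ steps, together with the displacement bound, gives (b). ∎

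### A.7 Incremental learning

**Lemma A.11.** If all inner products between labels are nonnegative, every locally optimal rank-one fit has cost $c_1$.

**Proof.** Zero is not a local minimizer, since the cost decreases towards $y_ie_i^T$ whenever $y_i\neq0$. A nonzero local minimizer has the form $Y^*vv^T$, where $v$ locally maximizes $v^TGv$ over nonnegative unit vectors and $G=Y^{*T}Y^*$.

The first-order conditions say $Gv\le\nu v$, with equality on the support of $v$. Since $Gv\ge0$, equality holds everywhere. By the Perron–Frobenius theorem, $G$ has a nonnegative top eigenvector $v'$. If $\nu$ were not the top eigenvalue, $v'$ would be orthogonal to $v$, and the normalization of $v+\epsilon v'$ would improve on $v$. ∎

**Proof of Theorem 3.1.** Constants now depend on $X$, $Y^*$ and $\eta$, and $L$ is large. We first record three consequences of Theorem 3.2(a) and (1).

- **(F1)** If $\|\theta\|^2\le3L/2$, then $\tau(Y_\theta)\le(4/5)^{L/2}$. Indeed, $R_L\ge2L\tau^{2/L}$.
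- **(F2)** If $\mathcal L(\theta)\le c_0-\eta/2$, then $\|Y_\theta\|\ge c$ and $\|\theta\|^2\ge L-C$.
- **(F3)** If $\mathcal L(\theta)$ is below $c_1$ by a fixed margin, then $\tau(Y_\theta)\ge\sqrt{c_1}-\sqrt{\mathcal L(\theta)}\ge c$ and $\|\theta\|^2\ge2L-C$.

We apply Lemma A.10 to each stage, with $\mathcal B=\{\mathcal L\le a_{j+1}\}$ and $x=\theta(T_j)$. The uniformity in $x$ and the strong Markov property let us combine the $J$ stages. We have $\mathcal L(x)=a_j$ for $j\ge1$. For $j=0$ this holds up to $CL^{-L/2}$, because $\|Y_{\theta(0)}\|\le L^{-L/2}\|X\|$.

*Rank two always suffices.* Suppose $\|x\|^2\le E$ for some $E\in[2L,3L]$. Lift the path of Lemma A.9(i), choosing its final network by Theorem 3.2(a). The lift reaches the interior of $\mathcal B$. Along it, $\mathcal L\le a_j+L^{-2}$ and $\|\theta\|^2\le E+C$, so $U_j\le\lambda E+C$.

By Lemma A.10(a), the stage ends, and $U_j\le\lambda E+C$ throughout it. In particular $\|\theta\|^2\le E+C/\lambda$. Since $J$ is a constant, induction over the stages gives $T_J<\infty$ and
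$$\|\theta(t)\|^2\le2L+C/\lambda\le3L,\qquad\mathcal L(\theta(t))\le a_j+C/L\quad\text{during stage }j.\tag5$$
The second bound comes from the safeguard term of $U_j$.

*Rank one is kept as long as possible.* Suppose $\|x\|^2\le E$ for some $E\in[L,3L/2]$. By (F1) and Lemma A.9(ii), we can move $Y_x$ to a point $Y'\in\mathcal R_1$ while keeping $\mathcal C<a_j+L^{-2}$ and $R_L\le E+C$.

Let $Y^\circ$ minimize $\mathcal C$ on the component of $Y'$ in $\mathcal R_1\cap\{\mathcal C<a_j+L^{-2}\}$. Call the stage *blocked* if $\mathcal C(Y^\circ)\ge a_{j+1}$.

If the stage is not blocked, lift the path from $Y_x$ through $Y'$ to $Y^\circ$. It reaches the interior of $\mathcal B$ with $U_j\le\lambda E+C$. As before, $\|\theta\|^2\le E+C/\lambda$ throughout the stage.

Let $j^*$ be the first blocked stage, or $J$ if there is none. By induction,
$$\|\theta(t)\|^2\le L+C/\lambda\le3L/2\qquad(t\le T_{j^*}).\tag6$$
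Stage $0$ is not blocked. Its component contains $0$, and hence the point $y_ie_i^T$ for a longest label $y_i$, which has cost $c_0-\|y_i\|^2<a_1$. So $j^*\ge1$.

*Part 2.* On $[T_1,T_{j^*}]$, the bottleneck follows from (5), (6), (F2) and Proposition 3.5. If $j^*<J$, the locally optimal fit $Y^\circ$ of stage $j^*$ satisfies
$$a_{j^*}-\eta\le\mathcal C(Y^\circ)<a_{j^*}+L^{-2},$$
as required. If $j^*=J$, then $c_1=0$, since otherwise $a_J\le\eta<c_1$ and (F3) would contradict (6). In that case $Y^*$ is the required fit.

*Part 1.* If $k^*=1$, the labels have nonnegative inner products and $c_1=0$. By Lemma A.11 no stage is blocked, so (6) and part 2 apply up to $T_J$. If $k^*=2$, then $a_J<c_1$, and we use (5), (F3) and Proposition 3.5.

*Part 3.* By Lemma A.11, a stage is blocked exactly when $c_1\ge a_{j+1}$. This identifies $j^*$. If $j^*<J$, then $a_{j^*+1}<c_1$, because $c_1$ is not a checkpoint. The rank-two bottleneck then follows from (5), (F3) and Proposition 3.5.

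It remains to bound the durations. At any $\theta$, either $\mathcal L\le a_j+3/L$ or $U_j\ge3L$. Together with (F2) and (F3), this gives the lower bounds $u$ on $U_j$ listed below. The heights $h$ are those of the paths constructed above.

| Stage | $u$ | $h$ |
|---|---|---|
| $j=0$ | $0$ | $\lambda L+C$ |
| $0<j<j^*$ | $\lambda L-C$ | $\lambda L+C$ |
| $j=j^*$ | $\lambda L-C$ | $2\lambda L+C$ |
| $j>j^*$ | $2\lambda L-C$ | $2\lambda L+C$ |

Lemma A.10(a) now gives all the upper bounds.

Stage $0$ starts with $U_0\le C$, and by (F2) its target set lies in $\{U_0\ge\lambda L-C\}$. By (6), stage $j^*$ starts with $U_{j^*}\le\lambda L+C$, and by (F3) its target set lies in $\{U_{j^*}\ge2\lambda L-C\}$. Lemma A.10(b) gives the two lower bounds. ∎
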